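# Regularized Re-start Stochastic Approximation on Nonconvex Problems: Which Minimizer Light-Tailed Simulation Noise Selects, and How Fast

Claude

*Autonomous unpublished manuscript*

He, Shanbhag, and Song proposed three stochastic approximation (SA) schemes, **ReSA**, **WaSA**, and **r-ReSA**, for strongly convex simulation optimization with streaming input data. We ask what these schemes do on nonconvex problems. We assume a smooth objective with finitely many stationary points on a compact convex set, and sub-Gaussian, nondegenerate simulation noise. We show that **r-ReSA**, unmodified, performs simulated annealing driven by the simulator's own noise. It converges in probability to a set of local minimizers that depends on the law of the noise and need not be optimal. Suppose this set consists of the global minimizers, and that these are interior and nondegenerate. Then the expected sub-optimality after $N$ observations is $O(N^{-1})$ if an explicit exponent $\alpha$ exceeds 2, and is $N^{-\alpha/2+o(1)}$ otherwise. This holds for unbiased and for simultaneous perturbation gradient estimators. By contrast, **ReSA** and **WaSA** with unbiased gradients incur linear cumulative regret whenever a non-global local minimizer exists. The main tool is the exact failure exponent of projected SA under slowly decreasing stepsizes, with noise that may be state dependent, anisotropic, and non-Gaussian.

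Additional Key Words and Phrases: multi-period simulation optimization, global optimization, simulated annealing, large deviations

## 1 INTRODUCTION

In this paper, we study multi-period simulation optimization (SO) without convexity. In each period, new data improve the estimate of a simulator's input parameter, and a decision is recomputed and put to use. He, Shanbhag, and Song [11] introduced this problem and three SA schemes for it. Under strong convexity, each attains expected sub-optimality $O(N_k^{-1})$, where $N_k$ is the amount of data available in period $k$. Our question arises from their last experiment.

- On the six-hump camel function, which has two global and four other local minimizers, 90% of the runs of **r-ReSA** end at a global minimizer. The other two schemes are trapped in a non-negligible fraction of runs. The explanation offered in [11, Section 7.4] is that **r-ReSA** penalizes the norm of the decision, and the global minimizers happen to have small norm.

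Is this success an accident of the example? The penalty vanishes as data accumulate, so it cannot by itself decide the long-run outcome. However, **r-ReSA** has a second feature. To avoid knowing the strong convexity parameter, it restarts the stepsizes $A/j$ in every period with a gain $A$ that grows like $N_k^{1/2}$. After $j$ steps, about $A\log j$ units of gradient-flow time have elapsed, so the stepsize decays like $e^{-t/A}$ in flow time $t$. Since the stepsize scales the noise, each period is an exponential cooling schedule, and later periods cool more slowly.

In ordinary annealing, the user designs the noise so that the process has a Gibbs equilibrium. Here the noise is whatever the simulator produces. The dynamics are generally irreversible, and a diffusion approximation can predict the wrong limit (Section 7.2). We determine both the limit and the rate.

### 1.1 Literature review

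The theory in [11] assumes strong convexity. Global convergence of SA has been studied under logarithmic cooling by Kushner [12] and Gelfand and Mitter [10], and by Maryak and Chin [13] for simultaneous perturbation (SP) gradients. For Langevin annealing with logarithmic cooling, Tang and Zhou [15] bound the failure probability by a power of time with exponent below $1/2$. Their schedule requires a constant exceeding the critical depth. Bras and Pagès [3] allow multiplicative noise, with a drift correction that preserves the Gibbs law.

The closest results on rates concern finite state spaces. Catoni [5] found the optimal failure exponent of simulated annealing and showed that horizon-dependent exponential schedules attain it. Trouvé [16] and Cot and Catoni [7] treated irreversible finite chains. Our exponent is the counterpart of theirs, and the insight that exponential cooling produces such exponents is due to this line of work.

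The closest results on SA with its own noise are those of Azizian, Iutzeler, Malick, and Mertikopoulos [1, 2]. They apply Freidlin–Wentzell theory [9] to unconstrained stochastic gradient descent with a *constant* stepsize, and obtain its invariant law and mean hitting times on the exponential scale. They also observe that the preferred minimizer need not be global. Ozgul et al. [14] show that stepsize decay can give an exponential speedup in the dimension on structured problems. Our proofs use the graph method of [9] and the Moreau envelope argument of Davis and Drusvyatskiy [8].

**Gaps.** To our knowledge, these works do not give the exact failure exponent of continuous-state SA driven by general noise under a decreasing stepsize. The multi-period problem further requires projections, a misspecified parameter, and gradient estimators whose variance diverges.

### 1.2 Contributions

Under the smoothness, finiteness, and noise assumptions of Sections 3–6, we make the following contributions.

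(i) We show that projected SA, cooled on a time scale $A$, misses a set $\Gamma$ of *ground states* with probability $A^{-\alpha+o(1)}$. Stationary points may be degenerate or lie on the boundary, and ground states may be tied.

(ii) We deduce the rate of **r-ReSA** for both gradient estimators. When $\Gamma$ is the set of global minimizers and these are interior and nondegenerate, the strongly convex rate survives for $\alpha>2$ and fails for $\alpha<2$.

(iii) We show that a single non-global local minimizer causes linear regret for **ReSA** and **WaSA** with unbiased gradients.

(iv) We evaluate $\alpha\approx2.82$ numerically for the experiment in [11], so **r-ReSA** has the rate $O(N_k^{-1})$ there. We also give an example with additive noise in which the unbiased estimator leads to the wrong minimizer and the SP estimator leads to the right one.

Section 2 recalls the problem and the algorithms, and Section 3 summarizes the results. Section 4 analyzes one period. Sections 5 and 6 treat the two estimators. Section 7 presents examples, and Section 8 concludes. The theorems are proved in the Supplementary Material (SM), which follows the references.

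**Notation.** We write $B(x,r)$ for the open Euclidean ball, $\Pi_{\mathcal X}$ for projection onto $\mathcal X$, and $\mathcal N(x)$ for the normal cone of $\mathcal X$ at $x$. The symbols $\asymp$ and $\gtrsim$ hide positive constants.

## 2 PROBLEM AND ALGORITHM DESCRIPTION

### 2.1 Problem statement

A simulator returns $F(x,\theta,\omega)$ with mean $f(x,\theta)$. The goal is to minimize $f(x):=f(x,\theta^*)$ over $\mathcal X\subset\mathbb R^d$. In period $k$, an estimate $\theta_k$ is computed from $N_k$ observations. The sequence $\{N_k\}$ is deterministic and strictly increasing. As in [11],

$$\theta_k\to\theta^*\ \text{a.s.},\qquad \mathbb E\|\theta_k-\theta^*\|^2=O(N_k^{-1}).\tag{1}$$

Replications use independent random numbers, which are also independent of the data. The decision $\mathbf x_k$ has expected sub-optimality

$$\mathcal R_k=\mathbb E f(\mathbf x_k)-\min_{\mathcal X}f,$$

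and the cumulative regret is $\sum_{k\le K}\mathcal R_k$.

### 2.2 Algorithm definition

In period $k$, each scheme starts from $x_1=\mathbf x_{k-1}$, iterates

$$x_{j+1}=\Pi_{\mathcal X}[x_j-\gamma_jG_j],\qquad j=1,\dots,M,\tag{2}$$

and returns $\mathbf x_k=x_{M+1}$. Let $G$ be a gradient estimator at $(x_j,\theta_k)$. The parameter $p$ equals 1 for an unbiased estimator and lies in $[2/3,1]$ for the SP estimator.

- **ReSA** uses $G_j=G$, $\gamma_j=\gamma_0/j$, and $M=\lceil N_k^{1/p}\rceil$.
- **WaSA** uses, for $k\ge2$, $G_j=G$, $\gamma_j=\tilde\gamma_0/(N_{k-1}^\lambda+j-1)$, and $M=\lceil N_k^{1/p}-N_{k-1}^\lambda\rceil$, where $0<\lambda<1/p$.
- **r-ReSA** uses $G_j=G+N_k^{-1/2}x_j$, $\gamma_j=p_0N_k^{1/2}/j$, and $M=\lceil N_k^{2/p}\rceil$.

Our results hold for arbitrary positive constants $\gamma_0$, $\tilde\gamma_0$, and $p_0$.

## 3 OVERVIEW OF MAIN RESULTS

Fix a compact neighborhood $\Theta_0$ of $\theta^*$ in the parameter space and a compact neighborhood $\mathcal X^+$ of $\mathcal X$.

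**Assumption 1.** *The set $\mathcal X$ is compact and convex with nonempty interior, and $\nabla_xf$ is $L_f$-Lipschitz on $\mathcal X^+\times\Theta_0$.*

**Assumption 2.** *The set of stationary points $S=\{x\in\mathcal X:-\nabla f(x)\in\mathcal N(x)\}$ is finite.*

**Assumption 3.** *Each global minimizer of $f$ is interior to $\mathcal X$ and has a neighborhood on which $f$ is strongly convex.*

Assumption 3 is used only for upper bounds on $\mathcal R_k$.

The noise enters through a *Hamiltonian* $H:\mathcal X\times\mathbb R^d\to\mathbb R$, which is a limiting cumulant generating function of $-G_j$. We require that $H$ be convex in its second argument $\xi$, that $H$ and $\nabla_\xi H$ be continuous, and that $H(x,\xi)/\|\xi\|\to\infty$ uniformly in $x$ as $\|\xi\|\to\infty$. We also require, for some $\kappa\ge1$,

$$0\le H(x,\xi)+\langle\xi,\nabla f(x)\rangle\le\kappa\|\xi\|^2.\tag{3}$$

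Let $L(x,u)=\sup_\xi\{\langle\xi,u\rangle-H(x,\xi)\}$. A *controlled path* solves $\dot\varphi\in u-\mathcal N(\varphi)$ on a finite interval, for a bounded measurable control $u$. Its cost is $\int L(\varphi,u)\,dt$. Let $V(x,x')$ be the infimal cost of such a path from $x$ to $x'$.

For nonempty $R\subseteq S$, an *$R$-forest* assigns to each $a\in S\setminus R$ one arrow $a\to b\in S$, without creating cycles. Let $\mathcal V(R)$ be the minimum of $\sum_{a\to b}V(a,b)$ over all $R$-forests.

*Definition 3.1.* The *energy* of $a\in S$ is $W(a)=\mathcal V(\{a\})-\min_b\mathcal V(\{b\})$. The set of *ground states* is $\Gamma=\{a:W(a)=0\}$. The *depth* of $a\notin R$ relative to $R$ is $D_R(a)=\mathcal V(R)-\mathcal V(R\cup\{a\})\ge0$, and we write $D=D_\Gamma$. Finally, with $\min\emptyset=\infty$,

$$\alpha=\min\{W(a)/D(a):a\notin\Gamma,\ D(a)>0\}\in(0,\infty].$$

Ground states are always local minimizers (Lemma A.1). In one useful case, all of these quantities are explicit.

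**Proposition 3.2.** *Suppose Assumptions 1–2 hold and*
$$H(x,\xi)=-\langle\xi,\nabla f(x)\rangle+\tfrac12s(f(x))\|\xi\|^2$$
*for a continuous function $s>0$. Let $U(x)=2\int_{\min f}^{f(x)}dy/s(y)$. Then $\Gamma$ is the set of global minimizers. Moreover,*
$$\alpha=\min_a\frac{U(a)}{\Phi(a)-U(a)},$$
*where $a$ ranges over the non-global local minimizers and $\Phi(a)$ is the infimum of $\max U$ over continuous paths in $\mathcal X$ from $a$ to $\Gamma$.*

Thus $\alpha>2$ means that, measured in $U$, every spurious well lies more than twice its own depth above the optimum. Table 1 summarizes the rates.

**Table 1.** Expected sub-optimality under Assumptions 1–3 and the noise assumptions of Sections 5–6.

| Scheme | Estimator | Condition | $\mathcal R_k$ |
|---|---|---|---|
| **r-ReSA** | either | $\Gamma=\arg\min f$, $\alpha>2$ | $O(N_k^{-1})$ |
| **r-ReSA** | either | $\Gamma=\arg\min f$, $\alpha\le2$ | $N_k^{-\alpha/2+o(1)}$ |
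| **r-ReSA** | either | $\Gamma\not\subseteq\arg\min f$ | $N_k^{o(1)}$ |
| **ReSA**, **WaSA** | unbiased | a non-global local minimizer exists | $\liminf\mathcal R_k>0$ |

## 4 A SINGLE PERIOD OF SLOWLY COOLED SA

Consider (2) with deterministic stepsizes and a filtration $\{\mathcal F_j\}$ for which $x_j$ and $G_{j-1}$ are $\mathcal F_j$-measurable. Fix deterministic noise scales $v_j\ge1/\kappa$. Define the *temperature* $T_j=\gamma_jv_j$, and let

$$H_j(\xi)=v_j\log\mathbb E\big[e^{-\langle\xi,G_j\rangle/v_j}\mid\mathcal F_j\big].$$

Step $j$ is *$\delta$-regular* if $T_j\le\delta$ and, almost surely,

$$\mathbb E\big[e^{\|G_j\|^2/(\kappa v_j)}\mid\mathcal F_j\big]\le2,\qquad \sup_{\|\xi\|\le1/\delta}|H_j(\xi)-H(x_j,\xi)|\le\delta.\tag{4}$$

Given $A>1$, the *level* of step $j$ is $h_j=T_j\log A$. Roughly, this is the largest depth from which the iterates can escape in time $A$. We call (2) an *$(A,\delta)$-run* if the following conditions hold.

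**(C1)** $M\le A^\kappa$, the levels are nonincreasing, $h_1\ge1/\delta$, and $h_M\le\delta$.

**(C2)** $A^{-1-\delta}\le(h_j-h_{j+1})/\gamma_j\le A^{-1+\delta}$ whenever $j<M$ and $[h_{j+1},h_j]$ meets $[\delta,1/\delta]$.

**(C3)** Every step with $h_j\le1/\delta$ is $\delta$-regular.

Let $\mathcal E_g$ be the event that $x_{M+1}$ and all $x_j$ with $h_j\le\delta$ lie in $B(g,r)$.

**Theorem 4.1 (Single-period failure exponent).** *Suppose Assumptions 1–2 hold and $H$ is a Hamiltonian. Let $r,\varepsilon>0$ and $0<\alpha'<\alpha$. There exist $\delta>0$ and $A_0$ such that every $(A,\delta)$-run with $A\ge A_0$, from any initial point, satisfies the following.*

*(i) $\mathbb P(\bigcup_{g\in\Gamma}\mathcal E_g)\ge1-A^{-\alpha'}$.*

*(ii) $\mathbb P(\mathcal E_g)\ge A^{-\varepsilon}$ for each $g\in\Gamma$.*

*(iii) If $\alpha<\infty$, then $\mathbb P(\operatorname{dist}(x_{M+1},\Gamma)\ge r_0)\ge A^{-\alpha-\varepsilon}$, where $r_0>0$ depends only on $\mathcal X$, $f$, and $H$.*

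The exponent has a simple origin. The run makes at most about $A$ excursions from $\Gamma$ while it cools, and it fails only if one of them lasts a time of order $A$. At level $h$, this requires reaching a point with $D(a)\ge h$. An excursion does so with probability at most about $A^{-(W(a)+D(a))/h}\le A^{-1-\alpha}$.

The theorem is not confined to harmonic stepsizes. When $v_j=1$, the linear schedule $\gamma_j=\gamma(1-(j-1)/M)$ and the geometric schedule $\gamma_j=\gamma M^{-j/M}$ both satisfy **(C1)**–**(C2)** with $A=M$ large.

## 5 MULTI-PERIOD SA WITH UNBIASED GRADIENT ESTIMATOR

**Assumption 4.** *On $\mathcal X\times\Theta_0$, the estimator $G(x,\theta,\omega)$ has mean $\nabla_xf(x,\theta)$ and support $\mathbb R^d$, and its law is weakly continuous in $(x,\theta)$. Moreover, $\sup_{x,\theta}\mathbb E\,e^{c\|G\|^2}<\infty$ for some $c>0$.*

In this section, $\Gamma$ and $\alpha$ are defined by

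$$H(x,\xi)=\log\mathbb E\,e^{-\langle\xi,G(x,\theta^*,\omega)\rangle}.\tag{5}$$

**Theorem 5.1 (r-ReSA with unbiased $G$).** *Suppose Assumptions 1, 2, and 4 hold. For all $r,\varepsilon>0$ and $0<\alpha'<\alpha$, **r-ReSA** satisfies the following.*

*(i) $\mathbb P(\operatorname{dist}(\mathbf x_k,\Gamma)\ge r)=O(N_k^{-1}+N_k^{-\alpha'/2})$.*

*(ii) If $\Gamma\subseteq\arg\min f$ and Assumption 3 holds, then $\mathcal R_k=O(N_k^{-1}+N_k^{-\alpha'/2})$.*

*(iii) If $\Gamma=\arg\min f$ and $\alpha<\infty$, then $\mathcal R_k\ge N_k^{-\alpha/2-\varepsilon}$ for all large $k$.*

*(iv) If $\Gamma\not\subseteq\arg\min f$, then $\mathcal R_k\ge N_k^{-\varepsilon}$ for all large $k$.*

The scheme uses no information about depths or curvature. The penalty $N_k^{-1/2}x_j$ enters the proof only as an error term, and the theorem remains true if it is deleted. The two schemes with a fixed gain behave differently.

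**Theorem 5.2 (ReSA and WaSA with unbiased $G$).** *Suppose Assumptions 1, 2, and 4 hold and $f$ has a non-global local minimizer. Then $\liminf_k\mathcal R_k>0$ for both **ReSA** and **WaSA**, from every initial point.*

## 6 MULTI-PERIOD SA WITH BIASED GRADIENT ESTIMATOR

Let $\Delta$ have independent, uniform $\pm1$ entries, drawn afresh at each step. The SP estimator is

$$G=\frac{\bar F^+-\bar F^-}{2c_j}\,\Delta,$$

where $\bar F^\pm$ averages $s_j$ replications at $(x_j\pm c_j\Delta,\theta_k)$. The choices in [11] are $c_j=c_0j^{-p/4}$ and $s_j=s_0j^{3p/2-1}$. As there, we ignore the rounding of $s_j$ and assume that the simulator can be run at the perturbed points.

**Assumption 5.** *On $\mathcal X^+\times\Theta_0$, the error $F-f$ has a positive continuous variance $\sigma^2(x,\theta)$, and $\sup_{x,\theta}\mathbb E\,e^{c(F-f)^2}<\infty$ for some $c>0$.*

Let $v=1/(2c_0^2s_0)$ and

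$$q(\Delta)=-\langle\xi,\Delta\rangle\langle\nabla f(x),\Delta\rangle+\tfrac12\sigma^2(x,\theta^*)\langle\xi,\Delta\rangle^2.$$

Define

$$H(x,\xi)=\begin{cases}-\langle\xi,\nabla f(x)\rangle+\tfrac12\sigma^2(x,\theta^*)\|\xi\|^2,&p<1,\\ v\log\mathbb E_\Delta e^{q(\Delta)/v},&p=1.\end{cases}\tag{6}$$

**Theorem 6.1 (r-ReSA with SP gradient estimator).** *Under Assumptions 1, 2, and 5, all conclusions of Theorem 5.1 hold, with $\Gamma$ and $\alpha$ defined by (6).*

For $p<1$, only the variance of the simulation error matters. If that variance is constant, or is a continuous function of the mean, then Proposition 3.2 shows that **r-ReSA** converges in probability to the set of global minimizers.

## 7 EXAMPLES

### 7.1 The six-hump camel function

The experiment in [11] has

$$f(x)=\tfrac13x_1^6-2.1x_1^4+4x_1^2+x_1x_2+4x_2^4-4x_2^2$$

on $[-3,3]\times[-2,2]$, with gradient noise $N(0,\sigma^2(2+f(x,\theta))^2I)$. We condition on its random batch sizes. Assumptions 1–4 hold for small $\Theta_0$.

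Numerically, the minimum value is $-1.0316$. One pair of spurious wells has value $-0.2155$ and pass height $0.5437$. The other has value $2.104$ and pass height $2.229$. Proposition 3.2 applies with $U$ an increasing affine function of $-1/(2+f)$. The first pair attains the minimum, which gives

$$\alpha\approx\frac{1/0.9684-1/1.7845}{1/1.7845-1/2.5437}\approx2.82.$$

Hence $\mathcal R_k=O(N_k^{-1})$ for **r-ReSA**, for every $\sigma>0$, while **ReSA** and **WaSA** have linear regret. With Gaussian noise of constant variance, the same function gives $\alpha\approx0.816/0.759\approx1.08$. The rate of **r-ReSA** then has exponent $\alpha/2\approx0.54$.

### 7.2 Additive noise can select the wrong minimizer

Let $\mathcal X=[0,3]$ and let $f'$ be Lipschitz. Suppose $0<f'\le1/2$ on $[0,2)$, $f'<0$ on $(2,3]$, and $f'\le-2$ on a short interval $J\subset(2,3)$. Arrange that $f(3)>f(0)$. Then $S=\{0,2,3\}$, and the well at 3 is shallow but steep.

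Add to $f'$ a uniform random sign and an independent $N(0,\varsigma^2)$ variable. Then

$$H(x,\xi)=-\xi f'(x)+\log\cosh\xi+\varsigma^2\xi^2/2.$$

Since $L(x,1/4)\le\log2$ on $[0,2]$ and $V(2,3)=0$, we have $\mathcal V(\{3\})\le8\log2$. On $J$, we have $H(x,-2/\varsigma^2)\le0$, so $L(x,u)\ge-2u/\varsigma^2$. Every arrow leaving 3 therefore costs at least $2|J|/\varsigma^2$.

For small $\varsigma$, it follows that $\Gamma=\{3\}$. Thus **r-ReSA** converges to the worse minimizer, even when started at the optimum. Gaussian noise of the same variance would select 0. So would the SP estimator with $p<1$, if the same non-Gaussian errors were added to the function values.

## 8 CONCLUDING REMARKS AND FUTURE WORK

The growing gain that frees **r-ReSA** from the strong convexity parameter also turns it into an annealing scheme. The law of the simulation noise determines both its limit and its rate.

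These results are asymptotic. They do not say how much of the 90% observed after 800 periods is due to the penalty. Nor do we claim that **r-ReSA** uses the least simulation effort among global methods. Bounded or heavy-tailed gradient noise, and the lower-order factors at $\alpha=2$, are not covered.

# SUPPLEMENTARY MATERIAL

## A CONTROLLED PATHS

The function $L$ is finite, continuous, and convex in $u$. By (3),

$$L(x,-\nabla f(x))=0,\qquad L(x,u)\ge\|u+\nabla f(x)\|^2/(4\kappa).$$

The inclusion $\dot\varphi\in u-\mathcal N(\varphi)$ has a unique Lipschitz solution from each point of $\mathcal X$, both for bounded measurable $u$ and for the feedback $u=-\nabla f(\varphi)$ [4]. The latter solution is the projected gradient flow, which has cost zero.

Write $\nu=u-\dot\varphi\in\mathcal N(\varphi)$. The map $t'\mapsto\langle\nu(t),\varphi(t')\rangle$ is maximal at $t'=t$, so $\langle\nu,\dot\varphi\rangle=0$ almost everywhere. Consequently $\|\dot\varphi\|\le\|u\|$, and

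$$\tfrac{d}{dt}\|\varphi-x\|^2\le2\langle u,\varphi-x\rangle\quad\text{for all }x\in\mathcal X,\tag{7}$$

$$\tfrac d{dt}f(\varphi)=\langle u+\nabla f,\dot\varphi\rangle-\|\dot\varphi\|^2\le\tfrac14\|u+\nabla f\|^2\le\kappa L(\varphi,u).\tag{8}$$

The function $V$ obeys the triangle inequality. Straight segments give $V(x,x')\le C_0\|x-x'\|$, where $C_0=\max_{x,\|u\|\le1}L(x,u)$. Thus $V$ is $C_0$-Lipschitz in each argument.

**Lemma A.1.**

*(i) If $b$ is a local minimizer, then $V(b,x)>0$ for all $x\ne b$.*

*(ii) For each $x\in\mathcal X$, some local minimizer $b$ has $V(x,b)=0$.*

*(iii) Ground states are local minimizers, and $V(a,g)\ge D(a)$ for $a\notin\Gamma$ and $g\in\Gamma$.*

*Proof.* (i) Since $S$ is finite, $b$ is a strict local minimizer. A path to $x$ crosses a small sphere on which $f-f(b)$ has a positive lower bound. Apply (8).

(ii) Let $b$ minimize $f$ on the compact set $\{V(x,\cdot)=0\}$. If $b$ is not a local minimizer, take $z_n\to b$ with $f(z_n)<f(b)$. Along the flow from $z_n$, (8) gives $\int\|\dot\varphi\|^2<\infty$. Since $\mathcal N$ has a closed graph, this flow has a limit point $b_n\in S$, and $f(b_n)<f(b)$. Along a subsequence, $b_n$ equals a fixed $b'$. Then $V(b,b')\le C_0\|b-z_n\|\to0$, which contradicts the choice of $b$.

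(iii) Let $a\in S$ not be a local minimizer, and take $b$ from (ii). In an optimal $\{a\}$-forest, replace the arrow leaving $b$ by $a\to b$. By (i), this gives a strictly cheaper $\{b\}$-forest. For the last claim, add $a\to g$ to an optimal $(\Gamma\cup\{a\})$-forest. ∎

**Proof of Proposition 3.2.** Here $L=\|u+\nabla f\|^2/(2s(f))$, so (8) gives $\frac d{dt}U(\varphi)\le L$. The time reversal of a controlled path is driven by $\nu-\dot\varphi$, and

$$\|\nu-\dot\varphi+\nabla f\|^2=\|u+\nabla f\|^2-4\langle\dot\varphi,\nabla f\rangle.$$

Hence $\Lambda(x,x')=U(x)+V(x,x')$ is symmetric. An $R$-forest costs the sum of $\Lambda$ over its edges minus $\sum_{a\notin R}U(a)$. It follows that $W=U$ on $S$.

Now contract $\Gamma$ to one vertex. Merging $a$ with that vertex lowers the minimum spanning tree weight by the bottleneck value

$$\Phi'(a)=\min_{a=b_0,\dots,b_n\in\Gamma}\ \max_i\Lambda(b_i,b_{i+1}),$$

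where the intermediate points range over $S$. Thus $D(a)=\Phi'(a)-U(a)$.

The inequality $\frac d{dt}U\le L$ gives $\Phi'\ge\Phi$. Conversely, take a continuous path from $a$ to $g\in\Gamma$. By Lemma A.1(ii), the closed sets $\{V(\cdot,b)=0\}$, $b\in S$, cover it. By connectedness, there is a chain $a=b_0,\dots,b_n=g$ whose consecutive sets meet at points $z_i$ of the path. Then

$$\Lambda(b_i,b_{i+1})\le\Lambda(b_i,z_i)=\Lambda(z_i,b_i)=U(z_i),$$

so $\Phi'=\Phi$.

Finally, suppose $D(a)>0$ and let $b$ be a local minimizer with $V(a,b)=0$. Then $U(b)\le\Lambda(a,b)=U(a)<\Phi(a)$, so $\Phi(b)=\Phi(a)$. The ratio at $b$ is therefore no larger than that at $a$. ∎

## B ESTIMATES FOR THE RECURSION

*Time* means $t_j=\sum_{i<j}\gamma_i$. The estimates below hold conditionally on the past at any stopping index $i$. Regular steps have $\gamma_j\le\kappa\delta$, which we take to be at most 1. Put $S_\rho=\bigcup_{a\in S}B(a,\rho)$.

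For a Lipschitz function $\Psi$ on $\mathcal X$ and $\beta>0$, let

$$\psi(x)=\min_{z\in\mathcal X}\Big\{\Psi(z)+\frac{\|x-z\|^2}{2\beta}\Big\},\qquad\xi(x)=\frac{x-z(x)}\beta,$$

where $z(x)$ is a measurable choice of minimizer. Comparison with $z=x$ gives $\|\xi\|\le2\operatorname{Lip}\Psi$.

**Lemma B.1.** *Given $\Psi$, $\beta$, and $\varepsilon>0$, there is $\delta>0$ such that, for each $\delta$-regular step and each $T\ge T_j$,*

$$\mathbb E\big[e^{(\psi(x_{j+1})-\psi(x_j))/T}\mid\mathcal F_j\big]\le e^{\gamma_j(H(x_j,\xi(x_j))+\varepsilon)/T}.$$

*Proof.* Write $\xi=\xi(x_j)$. Projection does not increase the distance to $z(x_j)$, so

$$\frac{\psi(x_{j+1})-\psi(x_j)}{T_j}\le-\frac{\langle\xi,G_j\rangle}{v_j}+\frac{\gamma_j\|G_j\|^2}{2\beta v_j}.$$

Apply Hölder's inequality with conjugate exponents $q$ and $q'$. If $q'\kappa\gamma_j\le2\beta$, then (4) and Jensen's inequality bound the logarithm of the expectation, at $T=T_j$, by

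$$\frac1{v_j}\Big[\frac{H(x_j,q\xi)+\delta}{q}+\frac{\kappa T_j\log2}{2\beta}\Big].$$

Choose $q$ close to 1 and then $\delta$ small. Jensen's inequality extends the bound to $T\ge T_j$. ∎

**Lemma B.2.** *In each statement, assume that the steps involved are $\delta$-regular and have temperatures at most $T$.*

*(i) Given $\varepsilon,t>0$, there is $\delta$ with the following property. If $a\in S$ and $x_i\in B(a,\rho)$, then for every $y$, the value $V(a,x_j)$ reaches $y$ within time $t$ with probability at most $e^{-(y-C_0\rho-\varepsilon)/T}$.*

*(ii) Given $\rho,y>0$, there are $t$ and $\delta$ such that the iterates avoid $S_\rho$ for time $t$ with probability at most $e^{-y/T}$.*

*Proof.* (i) Take $\Psi=V(a,\cdot)$, so that $\Psi-C_0^2\beta/2\le\psi\le\Psi$. Run a constant control $u$ from $z=z(x)$ for a short time $t'$. Minimality of $z$, the triangle inequality, and (7) give

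$$0\le t'\big(L(z,u)-\langle u,\xi(x)\rangle\big)+o(t').$$

Since $u$ is arbitrary, convex duality yields $H(z,\xi(x))\le0$. Moreover, $\|x-z\|\le2C_0\beta$. For small $\beta$, we therefore have $H(x,\xi(x))\le\varepsilon/(3t)$ and $C_0^2\beta/2\le\varepsilon/3$. By Lemma B.1, the process

$$\exp\{[\psi(x_j)-2\varepsilon(t_j-t_i)/(3t)]/T\}$$

is a supermartingale. The maximal inequality proves the claim.

(ii) Take $\Psi=f/(L_f+\kappa+1)$ and $\beta=1$. Optimality of $z$ gives $\xi=\nabla\Psi(z)+\nu$ with $\nu\in\mathcal N(z)$, and $\langle\xi,\nu\rangle\le0$ because $x\in\mathcal X$. Hence $\langle\xi,\nabla f(x)\rangle\ge(\kappa+1)\|\xi\|^2$. By (3), $H(x,\xi)\le-\|\xi\|^2$.

If $x^{(n)}\to x$ and $\xi(x^{(n)})\to0$, then $x\in S$. By compactness, $\|\xi\|^2\ge2c>0$ outside $S_\rho$. Thus $\exp\{[\psi(x_j)+c(t_j-t_i)]/T\}$ is a supermartingale until $S_\rho$ is reached. Since $\psi$ is bounded, the claim follows for large $t$. ∎

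**Lemma B.3 (Confinement).** *For $y>0$, there are $\rho_0,c,\delta>0$ with the following property. If $a\in S$, $x_i\in B(a,\rho_0)$, and all steps from $i$ onward are $\delta$-regular, then*

$$\mathbb P\big(V(a,x_j)\ge y\text{ for some }j\ge i\big)\le\sum_{j\ge i}e^{-c/T_j}.$$

*The horizon may be infinite, and the temperatures need not be monotone.*

*Proof.* Decrease $y$ until $2y$ is below every positive value of $V$ on $S\times S$. Put $\rho_0=y/(4C_0)$. Cut the trajectory into legs, each ending at the first visit to $S_{\rho_0}$ that occurs at least one time unit after its start.

Suppose a leg starts in $B(b,\rho_0)$ with $V(a,b)=0$. By Lemma B.2, there is a constant $t$ such that, except with probability $2e^{-y/(2T)}$, the leg lasts at most $t$ and satisfies $V(a,x_j)\le V(b,x_j)<y$ throughout. Here $T$ is the largest temperature within time $t$ of its start. The leg then ends near some $b'$ with $V(a,b')<2y$, so $V(a,b')=0$ and the argument repeats.

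Each step supplies the maximum $T$ for at most $t+1$ legs. The total failure probability is thus at most $2(t+1)\sum_je^{-y/(2T_j)}$. Take $c=y/4$ and $\delta$ small. ∎

**Lemma B.4.** *Given $\rho,\varepsilon>0$, there are $\tau\ge1$ and $\delta>0$ with the following property. Let $a,b\in S$ and $x_i\in B(a,\rho)$, and let $i'$ be the first index with $t_{i'}\ge t_i+\tau$. If steps $i,\dots,i'-1$ are $\delta$-regular with temperatures in $[(1-\delta)T,T]$, then*

$$\mathbb P(x_{i'}\in B(b,\rho))\ge e^{-(V(a,b)+C_0\rho+\varepsilon)/T}.$$

*Proof.* Build a path $\varphi$, starting at time $t_i$, that moves straight from $x_i$ to $a$, follows a nearly optimal path to $b$, and then rests there under the control $-\nabla f(b)$. Its cost is at most $V(a,b)+C_0\rho+\varepsilon/2$. Choose $\tau$ larger than all the travel times. Let $u_j$ be the average of the control over $[t_j,t_{j+1}]$. Below, $o(1)$ is uniform as $\delta\to0$.

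Choose $\xi_j$ measurably with $\nabla_\xi H(x_j,\xi_j)=u_j$. Superlinearity makes these vectors uniformly bounded. Define a measure $\mathbb Q$ through the likelihood factors

$$Z_j=\exp\{-(\langle\xi_j,G_j\rangle+H_j(\xi_j))/v_j\}.$$

Convexity, (4), and the uniform continuity of $\nabla_\xi H$ on compact sets give

$$\mathbb E_{\mathbb Q}[-G_j\mid\mathcal F_j]=\nabla H_j(\xi_j)=u_j+o(1).$$

By (4), $\mathbb E[Z_j^2\mid\mathcal F_j]=O(1)$ and $\mathbb E[\|G_j\|^4\mid\mathcal F_j]=O(v_j^2)$. Hence $\mathbb E_{\mathbb Q}[\|G_j\|^2\mid\mathcal F_j]=O(v_j)$.

Put $e_j=x_j-\varphi(t_j)$. Integrate (7) over one step with $x=x_{j+1}$, and then use nonexpansiveness of the projection. This gives

$$\|e_{j+1}\|^2\le\|e_j\|^2-2\gamma_j\langle G_j+u_j,e_j\rangle+O\big(\gamma_j^2(1+\|G_j\|^2)\big).$$

Since $\sum\gamma_j^2v_j\le(\tau+1)\delta$, we obtain $\max_j\mathbb E_{\mathbb Q}\|e_j\|^2=o(1)$. The event $\mathcal A=\{x_{i'}\in B(b,\rho)\}$ therefore has $\mathbb Q(\mathcal A)=1-o(1)$. By continuity and convexity of $L$,

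$$\mathrm{KL}(\mathbb Q\|\mathbb P)=\mathbb E_{\mathbb Q}\sum_j\frac{\gamma_j(L(x_j,u_j)+o(1))}{T_j}\le\frac{\int L(\varphi,u)\,dt+o(1)}{T}.$$

The entropy inequality $\log\mathbb P(\mathcal A)\ge-(\mathrm{KL}+\log2)/\mathbb Q(\mathcal A)$ completes the proof. ∎

## C PROOF OF THEOREM 4.1

### C.1 Constants and the embedded process

Let $D_0$ be the smallest gap between distinct elements of $\{0\}\cup\{D(a):a\notin\Gamma\}$, with $D_0=1$ if there is only one element. Let $K$ exceed $\alpha'$, $\varepsilon$, and (when finite) $\alpha+\varepsilon$ by at least 1.

By Lemma A.1, we can choose $y\in(0,D_0/2]$ such that $V(g,x)<y$ implies $x\in B(g,r)$ for each $g\in\Gamma$. Take $\rho_0$ and $c$ from Lemma B.3. Choose $0<h_0<\min\{D_0/8,1/4\}$ with $c/(4h_0)>\kappa+K$. By **(C1)** and Lemma B.3:

> **(F)** After a visit to $B(a,\rho_0)$ at a level at most $4h_0$, all iterates satisfy $V(a,x_j)<y$, except with probability at most $A^{-K}$.

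Let $\bar h\ge2$ exceed every $D_R(a)$ by at least 2. We next choose small positive numbers $\vartheta$, $\eta$, $\rho$, and $\delta$, in this order, and finally let $A\to\infty$. The constants in $O(\vartheta)$ and $O(\eta)$ do not depend on these four numbers. We take $\rho\le\rho_0$ small enough that the balls in $S_\rho$ are disjoint, and we take $\delta\le\eta/8$.

Let $\tau$ come from Lemma B.4 with tolerance $\eta/2$. Let $j_0$ be the first index with level at most $\bar h$ and iterate in $S_\rho$. Let $j_{n+1}$ be the first index with iterate in $S_\rho$ that comes at least time $\tau$ after $j_n$. We call the passage from $j_n$ to $j_{n+1}$ a *leg*.

Write $Y_n\in S$ for the center of the ball containing $x_{j_n}$, and put $h(n)=h_{j_n}$. If $j_{n+1}$ does not exist, set $Y_{n+1}=Y_n$ and $h(n+1)=0$.

By **(C2)**, at most $A^{1+\eta/4}$ legs start at levels in $[h_0,\bar h]$. By Lemma B.2(ii), for any prescribed $y'$ there is a constant $\tau'$ such that each of these legs lasts longer than $\tau'$ with probability at most $A^{-y'/h(n)}$. We fix $y'>\max V+(K+3)\bar h$. Lemmas B.2(i) and B.4 then give, for $h(n)\in[h_0,\bar h]$ and $b\ne Y_n$,

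$$A^{-(V(Y_n,b)+\eta)/h(n)}\le\mathbb P(Y_{n+1}=b\mid\mathcal F_{j_n})\le2A^{-(V(Y_n,b)-\eta)/h(n)}.\tag{9}$$

### C.2 Comparison with a Markov chain

For $h\in[h_0,\bar h]$, let $P_h$ be the Markov chain on $S$ with off-diagonal entries $A^{-V(a,b)/h}/|S|$.

We use the matrix-forest theorem [6]: the principal minor of $I-P_h$ on $S\setminus R$ is the sum, over $R$-forests, of the products of their transition probabilities. This minor is therefore $\asymp A^{-\mathcal V(R)/h}$. The stationary law $\pi$ is proportional to the minors with $|R|=1$, so $\pi(a)\asymp A^{-W(a)/h}$. For nonempty $R\subseteq\Gamma$ and $a\notin R$, we obtain

$$\mathbb P_a(\text{reach }R\text{ before returning to }a)\asymp A^{-D_R(a)/h},\tag{10}$$

$$\max_{g\in R}\mathbb P_g(\text{reach }a\text{ before returning to }R)\asymp A^{-(W(a)+D_R(a))/h}.\tag{11}$$

Indeed, the probability in (10) is the reciprocal of the expected number of visits to $a$ before $R$, which Cramer's rule expresses as a ratio of minors. Relation (11) follows from flow balance at $a$ for the chain observed only on $R\cup\{a\}$.

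The following comparison is in the manner of [9, Chapter 6, Lemma 3.3]. Suppose the conditional off-diagonal transition probabilities of an adapted process on a finite set are within a factor $Q$ of a Markov matrix $P$. Delete all visits to one nonabsorbing state $z$. Conditioning on the step at which $z$ is left shows that the new process is within a factor $Q^3$ of

$$P'(a,b)=P(a,b)+P(a,z)\frac{P(z,b)}{\sum_{b'\ne z}P(z,b')}.$$

Repeating the deletion shows that the probabilities in (10)–(11), and all absorption probabilities, change by at most a fixed power of $Q$.

For $w\ge\eta$, an *$(h,w)$-window process* follows $Y$ until a stopping index, before which all levels lie in $[h-w,h+w]\cap[h_0,\bar h]$. It follows $P_h$ afterward. By (9), we may take $Q=A^{O(w)}$. Thus there is a constant $C$ such that **(10) and (11) hold for window processes, at every stopping index, up to factors $A^{\pm Cw}$**. Put

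$$C_1=(C+1)\bar h,\qquad m=|S|\lceil A^{1-\eta/2}\rceil+1.$$

Let $\Omega$ be the event that both of the following hold.

- **(a)** The index $j_0$ occurs within time $\tau'$ of the first step with level at most $\bar h$, and each leg starting at a level at least $h_0$ lasts at most $\tau'$.
- **(b)** For each nonempty $R\subseteq\Gamma$ and each $n$ with $h(n)\ge2h_0$, one of $Y_n,\dots,Y_{n+m-1}$ lies in $R$ or has $D_R>h(n)-C_1\eta$.

Under (a), condition **(C2)** implies that $m$ legs lower the level by $o(1)$. If (a) holds and (b) fails at $n$, some state with $D_R\le h(n)-C_1\eta$ is visited more than $\lceil A^{1-\eta/2}\rceil$ times before $R$. In the $(h(n),\eta)$-window process, each such visit leads to $R$ before a return with probability at least $A^{-1+\eta}$. This failure therefore has probability at most $|S|\exp(-A^{\eta/2})$. Union bounds give $\mathbb P(\Omega^c)\le A^{-K}$.

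The lower bounds below consist of a bounded number of stages. In each stage, we bound the conditional probability that the stage succeeds or $\Omega$ fails. This loses only $O(A^{-K})$ in the final probability.

We record two consequences of the comparison.

*Long excursions.* Call $n$ *$R$-bad* if $h(n)\ge3h_0$, $Y_n\in R$, and $Y_{n+1},\dots,Y_{n+m}\notin R$. By (b) and (11),

$$\mathbb P(n\text{ is }R\text{-bad},\ \Omega\mid\mathcal F_{j_n})\le\sum_{a:\,D_R(a)>h(n)-2C_1\eta}A^{-(W(a)+D_R(a))/h(n)+C\eta}.\tag{12}$$

*Transfer of hitting probabilities.* Let $3h_0\le h\le\bar h-1$ and $|h(n)-h|\le3\vartheta/2$. Suppose that $P_h$, started at $Y_n$ and killed with probability $A^{-1+O(\vartheta)}$ per step, hits a given set with probability $\chi$. Then

$$Y\text{ hits that set within }m\text{ legs, or }\Omega\text{ fails, with probability at least }A^{-O(\vartheta)}\chi-e^{-A^{\eta/2}}.\tag{13}$$

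To see this, kill the $(h,2\vartheta)$-window process independently with probability $A^{-1+\eta}$ per step. The transitions of the two killed processes, including those to the cemetery, agree within a factor $A^{O(\vartheta)}$, so the comparison applies. The killed window process survives $m$ steps with probability at most $e^{-A^{\eta/2}}$.

### C.3 Proof of part (i)

Choose a finite $\alpha''\in(\alpha',\alpha)$. Since $W\ge\alpha''D$, the bound (12) with $R=\Gamma$ is at most $A^{-1-\alpha''+O(\eta)}$. Hence, except with probability $A^{-\alpha''+O(\eta)}+A^{-K}$, the event $\Omega$ holds and no index is $\Gamma$-bad.

By (b) and the choice of $\bar h$, the process $Y$ visits $\Gamma$ within its first $m$ legs. It then returns at least once in every $m$ legs, so it visits $\Gamma$ at a level in $[2h_0,3h_0]$. Apply **(F)** and take $\eta$ small. ∎

### C.4 Proof of part (ii)

We prove the following claim. *For each $g\in\Gamma$ and fixed $h_*\in[3h_0,\bar h-1]$, with probability at least $A^{-O(\vartheta)}$, the process $Y$ visits $g$ at a level in $[h_*-\vartheta-o(1),\,h_*-\vartheta]$.* Part (ii) then follows from **(F)** with $h_*=3h_0$.

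Call $h_*$ and the numbers $D_{\{g\}}(g')$, $g'\in\Gamma\setminus\{g\}$, *critical levels*. Take $\vartheta$ much smaller than $h_0$, than the gaps between distinct critical levels, and than every positive energy. By (b), $Y$ visits $g$ at level $\bar h-o(1)$. We now alternate between two kinds of stages.

*Away from critical levels.* Suppose $h(n)$ is at distance at least $\vartheta$ from all critical levels. Each term in (12) with $R=\{g\}$ then has

$$W(a)+D_{\{g\}}(a)\ge h(n)+\vartheta/2.$$

For $a\in\Gamma$, this holds because $D_{\{g\}}(a)$ is critical. For $a\notin\Gamma$, it holds because $W(a)>0$. Since $\eta\ll\vartheta$, the sum of (12) over these indices is $o(1)$. With conditional probability $1-o(1)$, the process therefore visits $g$ at level $h+\vartheta-o(1)$, where $h$ is the next critical level.

*Across a critical level $h$.* Start an $(h,2\vartheta)$-window process at this visit. Switch to $P_h$ at the first index $n$ with $h(n)<h-\vartheta$.

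By (10)–(11), an excursion from $g$ visits $a$ at most $A^{-W(a)/h+4C\vartheta}$ times in expectation. Its mean length is thus $A^{O(\vartheta)}$. At most $A^{1+\eta/4}$ excursions begin before the switch. Hence the expected number of steps from the switch until $g$ is reached is at most $A^{1+O(\vartheta)}$.

By Markov's inequality, with probability at least $1/2$, the mean $P_h$-hitting time of $g$ from $Y_n$ is at most $A^{1+O(\vartheta)}$. For a suitable killing probability $A^{-1-O(\vartheta)}$, we then have $\chi\ge1/2$. By (13), $Y$ returns to $g$ within $m$ legs with conditional probability at least $A^{-O(\vartheta)}$.

There are at most $|\Gamma|$ critical levels, so the claim follows. ∎

### C.5 Proof of part (iii)

Let $a_*$ attain $\alpha$. Put $D_*=D(a_*)$ and $S_*=\{a\notin\Gamma:D(a)\ge D_*\}$.

*Entering a deep well.* Consider $P_{D_*}$. By (11), from some $g\in\Gamma$ this chain reaches $S_*$ before returning to $\Gamma$ with probability $\gtrsim A^{-1-\alpha}$. States outside $\Gamma\cup S_*$ have depth at most $D_*-D_0$. By (10), the probability of spending $A$ consecutive steps among them is smaller than every power of $1/A$.

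Now kill the chain with probability $1/A$ per step. An excursion from $g$ reaches $S_*$ alive with probability $\chi_0\gtrsim A^{-1-\alpha}$. It is killed with probability at most $1/(A\pi(g))=O(1/A)$. The killed chain therefore hits $S_*$ with probability at least

$$\frac{\chi_0}{\chi_0+O(1/A)}\gtrsim A^{-\alpha}.$$

Combine the claim of Section C.4, for $h_*=D_*$, with (13). With probability at least $A^{-\alpha-O(\vartheta)}$, there is a stopping index $n_1$ such that

$$Y_{n_1}\in S_*,\qquad h(n_1)\in[D_*-2\vartheta,\,D_*-\vartheta].$$

*Staying away from $\Gamma$.* Say that a *$w$-escape* starts at $n$ if $D(Y_n)\ge h(n)+C_1w$ and $Y$ later reaches $\Gamma$ at a level at least $\max\{h(n)-w,3h_0\}$.

If such an escape occurs, the last visit to the same state before $\Gamma$ also starts one. By (10), an escape with no intermediate return has conditional probability at most $A^{-1-w}$. Put $w'=(2C_1+3)\eta$. A union bound shows that, with conditional probability $1-o(1)$, no $\eta$-escape or $w'$-escape starts at or after $n_1$.

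Work on this event and on $\Omega$. Suppose the first visit to $\Gamma$ after $n_1$ occurs at an index $n_2$ with level $h\ge3h_0$. If $h(n_1)\le h+w'$, then $n_1$ starts a $w'$-escape, because $D(Y_{n_1})\ge h(n_1)+\vartheta$. So $h(n_1)>h+w'$, and there are two cases.

1. *No value of $D$ lies within $(C_1+1)\eta$ of $h$.* Apply (b) at $n_2-m$. A state visited at level $h+o(1)$, before $n_2$, has depth above $h-C_1\eta$, and hence above $h+(C_1+1)\eta$. It starts an $\eta$-escape.

2. *Some value $D'$ lies within $(C_1+1)\eta$ of $h$.* Apply (b) at the first index with level at most $h+(2C_1+2)\eta$. This yields a visit, before $n_2$, to a state with depth above $D'$, and hence at least $D'+D_0$. For small $\eta$, it starts a $w'$-escape.

Both cases are impossible, so $Y$ avoids $\Gamma$ down to level $3h_0$. Apply (b) at the first index with level at most $4h_0$. The process visits some $a$ with $D(a)>0$, and hence with $D(a)\ge D_0$. By **(F)**, $V(a,x_{M+1})<D_0/2$ with conditional probability $1-o(1)$. Lemma A.1(iii) then gives

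$$\operatorname{dist}(x_{M+1},\Gamma)\ge r_0:=D_0/(2C_0).$$

Taking $\vartheta$ small completes the proof. ∎

## D PROOFS OF THE MULTI-PERIOD RESULTS

### D.1 Regularity of the estimators

We enlarge $\kappa$ as needed, keeping it independent of $\delta$ and at least 7.

*Unbiased estimator.* Take $v_j=v=1$. Weak continuity and uniform integrability make the cumulant generating function of $-G$, and its gradient, continuous in $(x,\theta,\xi)$. Jensen's inequality and the sub-Gaussian bound give (3).

For each $y$, the probability $\mathbb P(-\langle e,G\rangle>y)$ is positive and lower semicontinuous in $x$ and the unit vector $e$. It is therefore bounded below, which gives uniform superlinearity. The penalty changes $H_j$ by $-N_k^{-1/2}\langle\xi,x_j\rangle$. Thus (4) holds when $k$ is large and $\theta_k$ is close to $\theta^*$.

*SP estimator.* Take $v_j=1/(2c_j^2s_j)=vj^{1-p}$. Up to a bounded term, $G_j$ is a centered sub-Gaussian vector with variance proxy $O(v_j)$. This gives the first part of (4).

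Given $\Delta$, each of the $2s_j$ simulation errors enters $-\langle\xi,G_j\rangle/v_j$ with coefficient $\mp c_j\langle\xi,\Delta\rangle$. The cumulant generating function of an error is $\sigma^2y^2/2+O(|y|^3)$, uniformly for bounded $y$. Hence

$$H_j(\xi)=v_j\log\mathbb E_\Delta\exp\{(q(\Delta)+o(1))/v_j\},$$

uniformly for bounded $\xi$, as $j,k\to\infty$ and $\theta_k\to\theta^*$. If $p<1$, then $v_j\to\infty$ and the limit is $\mathbb E_\Delta q(\Delta)$. If $p=1$, then $v_j=v$. These are the two cases of (6).

Both limits are convex and smooth in $\xi$. Jensen's inequality gives superlinearity and the lower bound in (3). Hoeffding's lemma gives the upper bound.

### D.2 Proof of Theorems 5.1 and 6.1

Put $A=p_0N_k^{1/2}$, so that $T_j=vAj^{-p}$. Then $M\le A^7$ for large $k$, $h_1\to\infty$, and $T_{\lceil M/2\rceil}=O(N_k^{-3/2})$. Bounded levels force $j\to\infty$, and at such levels

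$$(h_j-h_{j+1})/\gamma_j=(p+o(1))h_j/A.$$

By Section D.1, for each $\delta$ there is a neighborhood $\Theta_1$ of $\theta^*$ with the following property. For large $k$, conditionally on the data and on $\mathbf x_{k-1}$, period $k$ is an $(A,\delta)$-run whenever $\theta_k\in\Theta_1$. By (1), $\mathbb P(\theta_k\notin\Theta_1)=O(N_k^{-1})$.

Parts (i), (iii), and (iv) now follow from parts (i), (iii), and (ii) of Theorem 4.1, respectively. Here we use that $f-\min f$ has a positive lower bound outside any neighborhood of $\arg\min f$.

For part (ii), choose $r,\mu>0$ such that $\langle\nabla f(x),x-g\rangle\ge\mu\|x-g\|^2$ on $B(g,r)$ for every $g\in\Gamma$. Condition on $\theta_k\in\Theta_1$ and put $i=\lceil M/2\rceil$. For $j\ge i$, the conditional bias of $G_j$ relative to $\nabla f(x_j)$ has norm at most

$$b=O\big(\|\theta_k-\theta^*\|+N_k^{-1/2}\big).$$

In the SP case, this includes the finite-difference bias $O(c_j)=O(N_k^{-1/2})$.

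Let $e_j$ be the expectation of $\|x_j-g\|^2$ restricted to the event $\{x_i,\dots,x_j\in B(g,r)\}$. Nonexpansiveness, Young's inequality, and (4) give

$$e_{j+1}\le(1-\mu\gamma_j)e_j+\gamma_j\big(b^2/\mu+O(T_j)\big).$$

Since $\sum_{j=i}^M\gamma_j\ge A/2$, it follows that

$$e_{M+1}=O\big(e^{-\mu A/2}+b^2+N_k^{-3/2}\big).$$

Finally, $f(x)-f(g)\le L_f\|x-g\|^2/2$. Sum over $g\in\Gamma$, average over the data using (1), and bound the remaining events by Theorem 4.1(i) and the boundedness of $f$. ∎

### D.3 Proof of Theorem 5.2

Let $b$ be a non-global local minimizer. By Lemma A.1(i), there is $y>0$ such that $f-\min f$ has a positive lower bound on $\{V(b,\cdot)<y\}$. Take $\rho_0$, $c$, and $\delta$ from Lemma B.3. By Section D.1, there is a neighborhood $\Theta_1\subseteq\Theta_0$ of $\theta^*$ on which every step with $\gamma_j\le\delta$ is $\delta$-regular.

For each fixed $\gamma>0$, the probability that $x-\gamma G(x,\theta,\omega)\in B(b,\rho_0)$ is positive and lower semicontinuous on $\mathcal X\times\Theta_0$. It is therefore at least some $\chi(\gamma)>0$. Projection keeps such a point in the ball.

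For **ReSA**, fix $i$ such that $\gamma_0/i\le\delta$ and $\sum_{j>i}e^{-cj/\gamma_0}\le1/2$. In any sufficiently late period with $\theta_k\in\Theta_1$, step $i$ lands in $B(b,\rho_0)$ with probability at least $\chi(\gamma_0/i)$. By Lemma B.3, the period then ends in $\{V(b,\cdot)<y\}$ with probability at least $1/2$. Hence $\liminf_k\mathcal R_k>0$.

For **WaSA**, since $N_k\ge k$, we can choose $k_0\ge2$ such that $\tilde\gamma_0/N_{k_0-1}^\lambda\le\delta$ and

$$\sum_{k\ge k_0}\sum_{j\ge1}\exp\{-c(N_{k-1}^\lambda+j-1)/\tilde\gamma_0\}\le\tfrac12.$$

By (1), we may also require that, with probability at least $1/2$, $\theta_k\in\Theta_1$ for all $k\ge k_0$. Condition on such data. The first step of period $k_0$ lands in $B(b,\rho_0)$ with probability at least $\chi(\tilde\gamma_0/N_{k_0-1}^\lambda)$.

Apply Lemma B.3 to all subsequent steps, viewed as a single recursion. With positive probability, every later decision lies in $\{V(b,\cdot)<y\}$. Hence $\liminf_k\mathcal R_k>0$. ∎
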